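# A Representation Theorem for Semantic Updates in Logics with Conjunction and Disjunction, with Applications to Rule Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slota and Leite proved that, over a finite alphabet, the rule update operators obeying the Katsuno–Mendelzon postulates for SE-models are those given by faithful and organised partial order assignments. We extend their theorem to every compact logic with conjunction and disjunction. The set of models may be infinite, in which case the postulates take a pointwise form and the orders are required to be smooth. With one additional infinitary postulate, compactness can be dropped as well. This yields representation theorems for rule updates over arbitrary alphabets. For finite logics with conjunction and disjunction, including the original one, we strengthen the theorem to a bijection between operators and assignments satisfying four first-order conditions.

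We also establish two limits. For updates by arbitrary theories of an intermediate logic with a countably infinite alphabet, adding a covering form of the seventh postulate suffices exactly when the logic is not contained in Gödel–Dummett logic. For normal programs and for disjunctive programs the theorem fails, and representability by orders is NP-hard even for operators satisfying the adapted postulates.

## 1 Introduction

Answer-set programs often describe situations that change, so methods for updating them have received much attention. In classical logic, the standard account of update is that of Katsuno and Mendelzon (1991). Their *KM postulates* describe the operators that move each model of a knowledge base to the closest models of the new information, with closeness measured by a partial order.

SE-models (Turner 2003) give programs a monotonic semantics to which such accounts can be transferred. Delgrande et al. (2008) did this for revision, and Slota and Leite (2014) did it for update. The representation theorem of the latter has three restrictions. It assumes a finite alphabet, which excludes ground instances of programs with function symbols. Its proof depends on the particular shape of SE-models. Finally, its assignments must be *well-defined* and *organised*, two conditions that quantify over all programs, and different assignments may describe the same operator.

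Revision has since been studied in much greater generality. There are representation theorems for normal and disjunctive programs (Delgrande et al. 2013), a one-to-one description of program revision operators (Schwind and Inoue 2016), and a relational semantics for arbitrary Tarskian logics (Falakh et al. 2022). For update, Peppas et al. (1996) treat classical theories, and Ribeiro et al. (2019) give an alternative construction for logics without compactness. Creignou et al. (2018; 2026) obtain representation theorems for Horn, Krom, affine and other closed fragments of propositional logic by adapting and supplementing the postulates. We know of no general theorem for update covering logics in which, as with SE-models, accepting one model can force the acceptance of others.

In this paper we prove such a theorem for all logics with conjunction and disjunction. In compact logics, the KM postulates in pointwise form suffice. In the remaining ones, a single infinitary postulate is added. In the finite case we recover the theorem of Slota and Leite and sharpen it to a bijection in which well-definedness and organisation hold automatically. We then show that infinite updates do require additional postulates, and that the theorem does not extend to normal or disjunctive programs. Our results complement those of Creignou et al., which cover fragments without disjunction.

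Section 2 fixes the terminology. Section 3 contains the representation theorems, Section 4 examines their limits, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

For a preorder $\le$ with strict part $<$, we write $\min(U,\le)$ or $\min(U,<)$ for the set of $z\in U$ such that no $y\in U$ has $y<z$.

### 2.1 Logic Programming

Fix an alphabet of atoms, possibly infinite. A *rule* has the form
$$H^+;\ {\sim}H^-\leftarrow B^+,\ {\sim}B^-,$$
where the four sets of atoms are finite. A *program* is a set of rules. It is *disjunctive* if $H^-=\emptyset$ in all its rules, and *normal* if also $|H^+|\le 1$.

An *SE-interpretation* is a pair $x=(I,J)$ of sets of atoms with $I\subseteq J$. We put $x^*=(J,J)$. The reduct $P^J$ consists of the rules $H^+\leftarrow B^+$ obtained from rules of $P$ with $H^-\subseteq J$ and $B^-\cap J=\emptyset$. The pair $(I,J)$ is an *SE-model* of $P$ if, classically, $J\models P$ and $I\models P^J$. Programs with the same SE-models are *strongly equivalent*.

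**Proposition 1** (Definable sets; Delgrande et al. 2008, Eiter et al. 2013). *Over a finite alphabet, a set $S$ of SE-interpretations is the set of SE-models of*

1. *a program if and only if $x\in S$ implies $x^*\in S$;*
2. *a disjunctive program if and only if, in addition, $(I,J),(J',J')\in S$ and $J\subseteq J'$ imply $(I,J')\in S$;*
3. *a normal program if and only if, in addition to both conditions, $(I,J),(I',J)\in S$ implies $(I\cap I',J)\in S$.*

### 2.2 Logics

We identify each piece of information with its set of models.

**Definition 2** (Logic). A *logic* consists of a non-empty set $W$ of *worlds* and a family of subsets of $W$, called *updates*. The family contains $\emptyset$ and $W$ and is closed under binary intersection, and no two distinct worlds belong to exactly the same updates. The logic *has disjunction* if the updates are closed under binary union.

A *state* is an arbitrary intersection of updates, and $\mathrm{cl}(S)$ is the least state containing $S$. States of the form ${\uparrow}x=\mathrm{cl}(\{x\})$ are *basic*. We write $x\sqsubseteq y$ for $y\in{\uparrow}x$.

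The relation $\sqsubseteq$ is a partial order, and all states are upward closed. In a logic with disjunction, the states are closed under binary union, by distributivity. If such a logic is *finite*, i.e. $W$ is finite, then updates, states and upward closed sets coincide.

**Definition 3** (Compact, full and Noetherian logics). A logic is

- *compact* if every inclusion $\bigcap\mathcal A\subseteq\bigcup\mathcal B$, for families $\mathcal A,\mathcal B$ of updates, already holds for some finite subfamilies;
- *full* if every state is an update;
- *Noetherian* if $\sqsubseteq$ has no infinite strictly ascending chain.

**Example 4** (Programs). Let the worlds be the SE-interpretations, and let the updates be the sets of SE-models of finite programs. The states are then the sets of SE-models of arbitrary programs.

A finite program constrains only finitely many atoms. Hence Proposition 1, applied to finite subalphabets, shows that this logic has disjunction and that ${\uparrow}x=\{x,x^*\}$. The logic is compact because its updates are clopen in a product of three-element discrete spaces. If arbitrary programs are admitted as updates, we obtain a full and Noetherian logic with disjunction.

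**Example 5** (Intermediate logics). Let $L$ be an intermediate propositional logic, i.e. one between intuitionistic and classical logic. Let the worlds be the prime $L$-theories, and let the updates be the sets $\{x\mid\phi\in x\}$ for formulae $\phi$. This logic has disjunction, it is compact by the prime filter theorem, and $\sqsubseteq$ is inclusion. Admitting all states as updates gives the *full logic of $L$*. When $L$ is Here-and-There, these are the two logics of Example 4 (Cabalar and Ferraris 2007).

## 3 Semantic Updates in Logics with Disjunction

**Definition 6** (Update operator). An *update operator* assigns a state $K\oplus U$ to each state $K$ and update $U$.

Syntax independence, the fourth postulate of Slota and Leite, is built into this definition. We keep their numbering, and call the following the *KM postulates*.

- **(P1)** $K\oplus U\subseteq U$.
- **(P2)** If $K\subseteq U$, then $K\oplus U=K$.
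- **(P3)** If $K$ and $U$ are non-empty, so is $K\oplus U$.
- **(P5)** If $K$ is basic, then $(K\oplus U)\cap V\subseteq K\oplus(U\cap V)$.
- **(P6)** If $K\oplus U\subseteq V$ and $K\oplus V\subseteq U$, then $K\oplus U=K\oplus V$.
- **(P7)** If $K$ is basic, then $(K\oplus U)\cap(K\oplus V)\subseteq K\oplus(U\cup V)$.
- **(P8)** $K\oplus U=\mathrm{cl}\big(\bigcup_{x\in K}({\uparrow}x\oplus U)\big)$.

Two of these are in pointwise form. Postulate (P5) is imposed only on basic states, and (P8) follows the formulation for theories in Peppas et al. (1996). In a finite logic with disjunction this makes no difference. The closure is then redundant, so (P5) extends to all $K$. Moreover, given (P2), postulate (P8) is then equivalent to $(K\cup K')\oplus U=(K\oplus U)\cup(K'\oplus U)$.

We also use two strengthenings of (P7). In both, $K$ is basic and $(V_i)$ is a non-empty family of updates.

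- **(P7.1)** If $U\subseteq\bigcup_iV_i$, then $U\cap\bigcap_i(K\oplus V_i)\subseteq K\oplus U$.
- **(P7.2)** If $\bigcap_i\big(K\oplus(U\cup V_i)\big)\subseteq\bigcup_iV_i$, then $U\cap\bigcap_i(K\oplus V_i)\subseteq K\oplus U$.

Given (P1), postulate (P7.2) implies (P7.1), which implies (P7). The covering postulate (P7.1) is the V-axiom of Richter (1971), and it makes sense without disjunction.

A *preorder assignment* gives each world $x$ a preorder $\le_x$ over $W$. We put
$$m_x(U)=\min(U,\le_x),\qquad \widehat m_x(U)=\bigcup_{x'\sqsupseteq x}m_{x'}(U).$$

**Definition 7** (Operator characterised by an assignment). An assignment *characterises* $\oplus$ if, for all $x$, $K$ and $U$,
$${\uparrow}x\oplus U=\widehat m_x(U)\qquad\text{and}\qquad K\oplus U=\mathrm{cl}\Big(\bigcup_{y\in K}m_y(U)\Big).$$

**Definition 8** (Properties of assignments). Each condition below is required for all worlds $x$. An assignment is

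- *faithful* if $x<_xy$ for all $y\neq x$;
- *semi-faithful* if every $y\notin{\uparrow}x$ has some $x'\in{\uparrow}x$ with $x'<_xy$, and no $x'\in{\uparrow}x$ has $x'<_xx$;
- *smooth* if, for every update $U$ and $z\in U\setminus m_x(U)$, some $y\in m_x(U)$ has $y<_xz$;
- *organised* if, for every non-empty family $(V_i)$ of updates and every $z\in\bigcap_i\widehat m_x(V_i)$, some $x'\sqsupseteq x$ has $z\in\bigcap_im_{x'}(V_i)$.

Smoothness comes from Kraus et al. (1990) and is automatic in finite logics.

Slota and Leite define organisation by $\widehat m_x(U)\cap\widehat m_x(V)\subseteq\widehat m_x(U\cup V)$. Our condition clearly implies theirs. The converse holds whenever ${\uparrow}x$ is finite, and hence for programs over any alphabet. Indeed, suppose $z\in\bigcap_i\widehat m_x(V_i)$, but each $x'\sqsupseteq x$ has an index $i(x')$ with $z\notin m_{x'}(V_{i(x')})$. Then $z\notin\widehat m_x(\bigcup_{x'}V_{i(x')})$, contrary to their condition applied finitely often.

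The main result of the paper is the following.

**Theorem 9** (Representation theorem). *For an update operator $\oplus$ in a logic with disjunction, the following are equivalent.*

*a) The operator satisfies the KM postulates and (P7.2).*

*b) Some smooth, semi-faithful and organised preorder assignment characterises it.*

*c) Some smooth, faithful and organised partial order assignment characterises it.*

*If the logic is compact, (P7.2) can be omitted from a). If the logic is full and Noetherian, (P7.2) can be replaced by (P7.1).*

*Proof.* See Appendix A. ∎

By Example 4, we obtain:

**Corollary 10** (Rule updates over arbitrary alphabets). *Let $\oplus$ be a rule update operator that respects strong equivalence, with arbitrary programs as initial programs and as results. If updates range over finite programs, then b) and c) are each equivalent to the KM postulates. If updates range over all programs, they are each equivalent to the KM postulates together with (P7.1).*

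For a finite alphabet, the first statement is the theorem of Slota and Leite.

The proof fixes $x$ and considers the union $M_z$ of all updates $V$ with $z\in{\uparrow}x\oplus V$. In classical logic one can declare $y$ closer than $z$ whenever $y\notin M_z$, as in the standard models of Freund (1993). For SE-models this relation need not be transitive.

**Example 11** (Failure of transitivity). Let $y\ne y^*$, and let $x,u,z$ be three further worlds of the form $(J,J)$. Suppose that, apart from $x$ being least, the only strict comparisons are $u<_xy$ and $y^*<_xz$. Every program with the SE-model $y$ also has $y^*$, so $y\notin M_z$. Also $u\notin M_y$. Nevertheless, $u\in M_z$.

We therefore also require $y\in M_y$ and $M_z\subseteq M_y$, and show that enough comparisons remain. In the language of choice theory, this extends the classical description of choice by a partial order (see Schwartz 1976) to lattices of sets. Danilov (2021) studies related choice functions on ideals of posets, without a counterpart of (P7), and represents them as unions of elementary ones.

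In finite logics, the conditions that quantify over updates can be removed. For a partial order assignment, put
$$D_x(z)=\{y\mid y'<_xz\text{ for some }y'\sqsupseteq y\}.$$

**Definition 12** (Canonical assignment). A partial order assignment is *canonical* if the following hold for all worlds.

- **(C1)** If $z\in D_x(z)$, then $D_x(z)=W$.
- **(C2)** $y<_xz$ if and only if $y\in D_x(z)\setminus D_x(y)$ and $D_x(y)\subseteq D_x(z)$.
- **(C3)** If $x\sqsubseteq x'$ and $z'\sqsubseteq z$, then $D_x(z)\subseteq D_{x'}(z')$.
- **(C4)** $D_x(x)=\emptyset$, and $x\in D_x(z)$ whenever $z\notin{\uparrow}x$.

**Theorem 13** (One-to-one representation). *In a finite logic with disjunction, every canonical assignment characterises an operator satisfying the KM postulates. Conversely, every such operator is characterised by exactly one canonical assignment.*

*Proof.* See Appendix B. ∎

Conditions (C1)–(C4) quantify only over worlds, so they can be checked in time polynomial in $|W|$. For programs over a finite alphabet, Theorem 13 is an update counterpart of the bijection of Schwind and Inoue (2016).

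## 4 Limits of the Representation Theorem

We first show that infinite updates require more than the KM postulates. Let $\mathsf{LC}$ be Gödel–Dummett logic, the extension of intuitionistic logic by the scheme $(\phi\to\psi)\lor(\psi\to\phi)$.

**Theorem 14** (Updates by arbitrary theories). *Consider the full logic of an intermediate logic $L$ over a countably infinite alphabet.*

1. *Some operator satisfies the KM postulates and is characterised by no preorder assignment.*
2. *Every operator satisfying the KM postulates and (P7.1) is characterised by a preorder assignment if and only if $L\not\subseteq\mathsf{LC}$.*

*Proof.* See Appendix C. ∎

Thus (P7.1) cannot be omitted from Corollary 10, and (P7.2) cannot in general be weakened to (P7.1).

We next consider the assumption of disjunction. By Proposition 1, the normal programs over a finite alphabet form a logic, and so do the disjunctive programs. Neither logic has disjunction in general. For them we use (P7.1) in place of (P7), and speak of the *adapted postulates*.

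**Theorem 15** (Normal and disjunctive programs). *Fix either of these two classes. Given a 3-CNF formula $\phi$, one can construct in polynomial time an alphabet of $O(\log|\phi|)$ atoms and an operator $\oplus_\phi$ for that class with the following properties.*

1. *The operator satisfies the adapted postulates, and it can be evaluated on explicitly given sets of SE-models in polynomial time.*
2. *If $\phi$ is satisfiable, a faithful and organised partial order assignment characterises $\oplus_\phi$.*
3. *If $\phi$ is unsatisfiable, no preorder assignment characterises $\oplus_\phi$.*

*Proof.* See Appendix C. ∎

**Corollary 16.** *Assume $\mathrm{NP}\neq\mathrm{coNP}$. For either class, representability by an order assignment is not equivalent to any condition whose failures have certificates verifiable, with calls to the operator, in time polynomial in the number of SE-interpretations.*

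*Proof.* Such certificates for $\oplus_\phi$ would place unsatisfiability in NP. ∎

This applies to every finite set of universally quantified postulates built from update, conjunction, entailment and the property of being basic. It also applies to acyclicity conditions whose failure is witnessed by a cycle of distinct SE-interpretations. In contrast, an acyclicity scheme does suffice for *revision* of these classes (Delgrande et al. 2013). A related negative result, on finite sets of postulates for Horn revision, is due to Yaggie and Turán (2016).

## 5 Conclusion

The correspondence between the pointwise KM postulates and smooth partial order assignments holds in every compact logic with conjunction and disjunction. With (P7.2) it holds without compactness, and in finite such logics it can be made one-to-one. For rule updates, this removes the restriction to finite alphabets, at the price of (P7.1) when the updates are themselves infinite. On the other hand, the theorem does not survive the removal of default negation from rule heads.

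These results concern representation only. The conflict that Slota and Leite found between syntax independence, support and fact update still applies to operators based on SE-models.

## Appendix A. Proofs: Representation Theorem

Throughout this appendix the logic has disjunction. We write $C_x(U)={\uparrow}x\oplus U$, and omit $x$ when it is fixed. Postulates (P1), (P5) and (P6) give, for updates $U$ and $V$,
$$V\subseteq U\ \Longrightarrow\ C(U)\cap V\subseteq C(V),\tag{1}$$
$$C(U)\subseteq V\subseteq U\ \Longrightarrow\ C(V)=C(U).\tag{2}$$

**Definition 17** (Generated order). For a fixed $x$, let $M_z=M_z^x$ be the union of all updates $V$ with $z\in C_x(V)$. Put
$$y\prec_xz\quad\text{if and only if}\quad y\in M_y\setminus M_z\ \text{ and }\ M_z\subseteq M_y.$$

Each $M_z$ is upward closed. By (P1), it is either empty or contains $z$.

**Lemma 18.** *Let $\oplus$ satisfy the KM postulates and (P7.2). Then $\prec_x$ is a strict partial order and $C_x(U)=\min(U,\prec_x)$. Moreover, every $z\in U\setminus C_x(U)$ has some $y\in C_x(U)$ with $y\prec_xz$.*

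*Proof.* Irreflexivity is immediate. If $u\prec y\prec z$, then $M_z\subseteq M_y\subseteq M_u$ and $u\in M_u\setminus M_y$, so $u\prec z$.

If $z\in C(U)$, then $U\subseteq M_z$, so $z$ is minimal in $U$. It remains to prove the last claim. Let $z\in U\setminus C(U)$.

If $M_z=\emptyset$, take any $y\in C(U)$, which exists by (P3). Then $y\in M_y$, so $y\prec z$.

Otherwise, let $(V_i)$ be the family of all updates with $z\in C(V_i)$. The conclusion of (P7.2) fails at $z$, so its premise fails. Hence there is
$$y\in\bigcap_iC(U\cup V_i)\quad\text{with}\quad y\notin\bigcup_iV_i=M_z.$$
By (P1) we have $y\in U$, and by (1) we have $y\in C(U)$. Each $U\cup V_i$ is contained in $M_y$. Thus $y\in M_y$ and $M_z\subseteq M_y$, which gives $y\prec z$. ∎

**Proposition 19.** *In Theorem 9, a) implies c).*

*Proof.* By (P2), $x\in C_x(W)$. So $M^x_x=W$, and no $y$ has $y\prec_xx$. Following Slota and Leite, we make $x$ the least element:
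$$y\le_xz\quad\text{if and only if}\quad y=z,\ \text{ or }\ y=x,\ \text{ or }\ y\prec_xz.$$
This is a faithful partial order assignment. By Lemma 18 it is smooth, and $m_x(U)$ equals $\{x\}$ if $x\in U$ and $C_x(U)$ otherwise.

If $x\in U$, then $\widehat m_x(U)={\uparrow}x=C_x(U)$ by (P2). If $x\notin U$, then for each $x'\sqsupseteq x$, postulates (P2) and (P8) give
$$m_{x'}(U)\subseteq C_{x'}(U)\subseteq C_x(U)=m_x(U).$$
So $\widehat m_x(U)=C_x(U)$ in both cases. Since states are upward closed, (P8) now shows that the assignment characterises $\oplus$.

To see that it is organised, let $z\in\bigcap_iC_x(V_i)$. If $z\in{\uparrow}x$, take $x'=z$. Otherwise no $V_i$ contains $x$, by (P2), and we take $x'=x$. ∎

**Proposition 20.** *In Theorem 9, b) implies a).*

*Proof.* Postulates (P1) and (P8) follow from Definition 7, and (P3) follows from smoothness.

(P2). Let $x\in U$. Then ${\uparrow}x\subseteq U$, so semi-faithfulness gives $m_x(U)\subseteq{\uparrow}x$. No $y$ has $y<_xx$. For $y\in{\uparrow}x$ this is assumed, and for any other $y$ it would give $x'<_xy<_xx$ with $x'\in{\uparrow}x$. Hence $x\in m_x(U)\subseteq{\uparrow}x$. For $K\subseteq U$, taking the union over $x\in K$ gives $K$.

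(P5). A minimal element of $U$ that lies in $V$ is minimal in $U\cap V$.

(P6). For $x\in K$, the hypotheses give $m_x(U)\subseteq V$ and $m_x(V)\subseteq U$. Suppose $z\in m_x(U)\setminus m_x(V)$. Smoothness gives $y\in m_x(V)\subseteq U$ with $y<_xz$, which is impossible. By symmetry, $m_x(U)=m_x(V)$.

(P7.2), and hence (P7). Suppose $z\in U\cap\bigcap_i\widehat m_x(V_i)$ and $z\notin\widehat m_x(U)$. By organisation, choose $x'\sqsupseteq x$ with $z\in\bigcap_im_{x'}(V_i)$. By smoothness, choose $y\in m_{x'}(U)$ with $y<_{x'}z$. No $V_i$ contains $y$ or any world strictly below $y$ in $\le_{x'}$. Hence $y\in\bigcap_i\widehat m_x(U\cup V_i)$ and $y\notin\bigcup_iV_i$, so the premise of (P7.2) fails. ∎

**Proposition 21.** *In a compact logic, the KM postulates imply (P7.2).*

*Proof.* Suppose $\bigcap_iC(U\cup V_i)\subseteq\bigcup_iV_i$ and $z\in U\cap\bigcap_iC(V_i)$. Each $C(U\cup V_i)$ is an intersection of updates. By compactness, there is a finite non-empty set $\Lambda$ of indices with
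$$\bigcap_{i\in\Lambda}C(U\cup V_i)\subseteq V,\qquad\text{where }V=\bigcup_{i\in\Lambda}V_i.$$
A world in $C(U\cup V)\setminus V$ would lie in $U$. By (1) it would then lie in every $C(U\cup V_i)$ with $i\in\Lambda$, and so in $V$. Thus $C(U\cup V)\subseteq V$, and (2) gives $C(U\cup V)=C(V)$. By (P7), $z\in C(V)$. Now (1) gives $z\in C(U)$. ∎

**Proposition 22.** *In a full and Noetherian logic, the KM postulates and (P7.1) imply (P7.2).*

*Proof.* Suppose $z\in U\cap\bigcap_iC(V_i)$ and $z\notin C(U)$. We first show that, for every update $T$,
$$z\in T\setminus C(T)\ \Longrightarrow\ C(T)\not\subseteq M_z.\tag{3}$$
Otherwise the update $T'=C(T)\cup{\uparrow}z$ is contained in $M_z$, so $z\in C(T')$ by (P7.1). But $C(T')=C(T)$ by (2), a contradiction.

By (3), the set $C(U)\setminus M_z$ is non-empty. Let $y$ be a $\sqsubseteq$-maximal element of it. Since ${\uparrow}y\subseteq C(U)$, we have ${\uparrow}y\setminus M_z=\{y\}$.

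Put $T_i={\uparrow}y\cup V_i$. As $V_i\subseteq M_z$, we have $T_i\setminus M_z=\{y\}$. In particular $z\in T_i\setminus C(T_i)$, so (3) gives $y\in C(T_i)$. By (P7), $y\in C(U\cup T_i)=C(U\cup V_i)$. This holds for every $i$, while $y\notin\bigcup_iV_i$. So the premise of (P7.2) fails. ∎

*Proof of Theorem 9.* Faithful assignments are semi-faithful, so c) implies b). The rest follows from Propositions 19–22 and the fact that (P7.2) implies (P7.1). ∎

## Appendix B. Proofs: Canonical Assignments

*Proof of Theorem 13.* Updates are upward closed, so every partial order assignment satisfies
$$m_x(U)=\{z\in U\mid U\cap D_x(z)=\emptyset\}.\tag{4}$$

*From assignments to operators.* Take a canonical assignment. By (4) and (C3), each $m_x(U)$ is upward closed, and $m_{x'}(U)\subseteq m_x(U)$ for $x\sqsubseteq x'$. So $K\oplus U=\bigcup_{x\in K}m_x(U)$ defines an operator, and $\widehat m_x=m_x$. The latter equality makes the assignment organised. It is semi-faithful by (C4) and smooth by finiteness. By Theorem 9, the operator satisfies the KM postulates.

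*Uniqueness.* For this operator, we claim that $M^x_z=W\setminus D_x(z)$. If $z\notin D_x(z)$, then by (4) the right-hand side is the largest update in which $z$ is minimal. If $z\in D_x(z)$, both sides are empty, by (4) and (C1). So the operator determines the sets $D_x(z)$, and by (C2) these determine the orders.

*Existence.* Let $\oplus$ satisfy the KM postulates. Finite logics are compact, so Lemma 18 applies by Proposition 21. Together with (P8), it shows that the orders $\prec_x$ characterise $\oplus$. We claim that they satisfy $D_x(z)=W\setminus M^x_z$.

If $y\sqsubseteq y'\prec z$, then $y'\notin M_z$, and so $y\notin M_z$. Conversely, let $y\notin M_z$. If $M_z=\emptyset$, any $y'\in C({\uparrow}y)$ has $y\sqsubseteq y'\prec z$. Otherwise ${\uparrow}z\subseteq M_z$ and $z\notin C({\uparrow}y\cup{\uparrow}z)$. Lemma 18 gives $y'\prec z$ in ${\uparrow}y\cup{\uparrow}z$. Since $y'\notin M_z$, it lies in ${\uparrow}y$. This proves the claim.

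Now (C1) holds because $M_z$ is empty or contains $z$, and (C2) restates Definition 17.

For (C3), let $x\sqsubseteq x'$ and $z'\sqsubseteq z$. If $z'\in C_{x'}(V)$, then $z\in C_{x'}(V)\subseteq C_x(V)$. Hence $M^{x'}_{z'}\subseteq M^x_z$.

Finally, (P2) gives $M^x_x=W$, and it gives $C_x(V)={\uparrow}x$ whenever $x\in V$. This proves (C4). ∎

## Appendix C. Proofs: Limits of the Representation Theorem

### C.1 A Construction of Operators

Consider a full logic, not necessarily with disjunction. Let $G$ be a state, and let $e\notin G$ be a world with ${\uparrow}e=\{e\}$. A *choice on $G$* assigns to each state $T\subseteq G$ a state $c(T)\subseteq T$, non-empty if $T$ is, such that (1) and (2) hold for $c$. Define
$$C_x(U)=\begin{cases}{\uparrow}x&\text{if }x\in U,\\ c(U\cap G)&\text{if }x=e\notin U\text{ and }U\cap G\ne\emptyset,\\ U&\text{otherwise,}\end{cases}$$
and put $K\oplus_cU=\mathrm{cl}\big(\bigcup_{x\in K}C_x(U)\big)$. A strict partial order $<$ *represents* $c$ if $c(T)=\min(T,<)$ for all states $T\subseteq G$.

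**Lemma 23.** *The operator $\oplus_c$ satisfies (P1)–(P3), (P5), (P6) and (P8). It satisfies (P7.1) if $c$ has the corresponding property, and likewise (P7) in a logic with disjunction. If a preorder assignment characterises $\oplus_c$, then $<_e$ represents $c$.*

*Proof.* If $x\sqsubseteq x'$ and $x\ne x'$, then $x\neq e$, and the definition gives $C_{x'}(U)\subseteq C_x(U)$. Hence ${\uparrow}x\oplus_cU=C_x(U)$. Postulates (P1)–(P3) and (P8) follow, and so does the last claim. Note also that
$${\uparrow}x\cap U\subseteq C_x(U).\tag{5}$$

We check (1) for $C_x$, which gives (P5). Let $V\subseteq U$ and $y\in C_x(U)\cap V$. If $x\in U$, use (5). Otherwise $V$ falls under the same case of the definition as $U$, and $y\in C_x(V)$ holds trivially or by (1) for $c$.

If $C_x(U)\subseteq V\subseteq U$, then $V$ again falls under the same case as $U$, so (2) holds for $C_x$. Under the hypotheses of (P6), we therefore have $C_x(U)=C_x(U\cap V)=C_x(V)$ for all $x\in K$. This gives (P6).

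Finally, let $U\subseteq\bigcup_iV_i$ and $y\in U\cap\bigcap_iC_x(V_i)$. If $y\in{\uparrow}x$, use (5). Otherwise $x$ lies in no $V_i$, and hence not in $U$. If $x=e$ and $y\in G$, all these sets fall under the second case, and we use (P7.1) for $c$. If not, they all fall under the third case. In each situation $y\in C_x(U)$. The argument for (P7) is the same, with $U=V_1\cup V_2$. ∎

Suppose each $v\in G$ is given a set $\Delta(v)\subseteq G$ of *defeaters*. Call $v$ *defeated in $T$* if $T\cap\Delta(v)\ne\emptyset$, and let $c(T)$ be the set of members of $T$ that are not defeated in $T$.

**Lemma 24.** *Suppose that, for each state $T\subseteq G$, the set $c(T)$ is a state and contains a defeater of every member of $T\setminus c(T)$. Then $c$ is a choice satisfying (P7.1).*

*Proof.* Properties (1) and (P7.1) are immediate from the definition of $c$. The assumption about defeaters gives non-emptiness and (2). ∎

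### C.2 Infinite Updates

*Proof of Theorem 14.* Let the atoms be $p_1,p_2,\dots$, and write $\langle J\rangle$ for the classical theory of the interpretation $J$. It is a maximal world, so $\{\langle J\rangle\}$ is a state. Put
$$a_n=\langle\{p_n\}\rangle\ \ (1\le n<\omega),\quad a_\omega=\langle\emptyset\rangle,\quad z=\langle\{p_1,p_2\}\rangle,\quad e=\langle\{p_1,p_3\}\rangle.$$
The set $A=\{a_n\mid 1\le n\le\omega\}$ is the state defined by the formulae $p_i\lor\neg p_i$ and $\neg(p_i\land p_j)$ for $i\ne j$. Since formulae are finite, every state containing infinitely many $a_n$ contains $a_\omega$.

*Part 1.* On $G=A\cup\{z\}$, let $c(T)=T\cap A$ for infinite $T$, and $c(T)=T$ for finite $T$. Property (1) holds because subsets of finite sets are finite. Property (2) holds because $c(T)$ is infinite when $T$ is. Postulate (P7) holds because a union of two finite sets is finite.

We have $z\notin c(G)$, but $z\in c(\{a,z\})$ for every $a\in A$. So no order represents $c$, and Lemma 23 gives the claim.

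*Part 2.* We use the following known fact. If $L\not\subseteq\mathsf{LC}$, then $L$ contains one of the bounded-depth axioms, and consequently the chains of prime $L$-theories have bounded finite length (Hosoi 1967; see Chagrov and Zakharyaschev 1997). The full logic of $L$ is then Noetherian, and Theorem 9 applies.

Now let $L\subseteq\mathsf{LC}$. Consider the Kripke model on $0<1<2<\cdots$ in which $p_i$ holds at $n$ exactly when $i\le n$. The theories of its points are prime $L$-theories $y_0\subsetneq y_1\subsetneq\cdots$. Put $Y_n={\uparrow}y_n$ and $Y_\omega=\bigcap_nY_n$.

The prime theory $y_0$ contains $\phi\to\psi$ or $\psi\to\phi$ for all formulae $\phi,\psi$, so $Y_0$ is linearly ordered by inclusion. It also contains every $\neg\neg p_i$, so $Y_0$ is disjoint from $A\cup\{z,e\}$.

On $G=A\cup Y_0\cup\{z\}$, define the defeaters as follows:

- members of $A$ have none;
- $y\in Y_0$ is defeated by those $a_n$, $1\le n\le\omega$, for which $y\notin Y_n$;
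- $z$ is defeated by $a_\omega$ and by the members of $Y_0\setminus Y_\omega$.

For a state $T\subseteq G$, let $n\le\omega$ be the largest index with $a_n\in T$, or $0$ if there is none. Then $c(T)$ is the union of $T\cap A$, $T\cap Y_n$ and possibly $\{z\}$. So it is a state.

The members of $A$ are never defeated. To apply Lemma 24, it therefore remains to consider the case where $n<\omega$ and $z$ is defeated by some $y\in T\cap(Y_0\setminus Y_\omega)$. Choose a finite $k\ge n$ with $y\notin Y_k$. By linearity, $y\sqsubseteq y_k$, so $y_k\in T\cap Y_n\subseteq c(T)$. Since $y_k\notin Y_{k+1}$, it defeats $z$. Thus $\oplus_c$ satisfies the KM postulates and (P7.1).

Suppose that $<$ represents $c$. The world $z$ is defeated in $Y_0\cup\{z\}$ but not in $Y_\omega\cup\{z\}$. So $y<z$ for some $y\in Y_0\setminus Y_\omega$. Choose a finite $n$ with $y\notin Y_n$. Then $y$ is defeated in $Y_0\cup\{a_n\}$ but not in $Y_0$, so $a_n<y$. Hence $a_n<z$, contradicting $z\in c(\{a_n,z\})$. By Lemma 23, no preorder assignment characterises $\oplus_c$. ∎

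### C.3 Normal and Disjunctive Programs

We may assume that each clause of $\phi$ has three distinct variables. We first translate $\phi$ into a list of *gates* $1,\dots,N$. Each gate has two *ports*, and each port is *fed* by a literal or by an earlier gate. Gate $j$ also has a set $F_j$ of *forbidden* literals, empty unless stated otherwise.

- For each variable $v$ there is a gate fed by $v$ and $\neg v$.
- For each clause, with variables $v_1,v_2,v_3$, there are two gates. The first is fed by the gates of $v_1$ and $v_2$. The second is fed by the first and by the gate of $v_3$, and it forbids the complements of the three literals of the clause.

A *selection* picks a port $\sigma_j$ of each gate $j$. The *value* of a gate is the literal reached by following the selected ports backwards. A selection is *good* if no gate has a value that it forbids. A selection determines a truth assignment together with one variable from each clause, and every such combination arises. It is good exactly when each chosen variable satisfies its clause. Hence a good selection exists if and only if $\phi$ is satisfiable.

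**The worlds.** Take $2k$ atoms, with $k=O(\log|\phi|)$ large enough to give the gates $j$ and literals $t$ pairwise distinct $k$-element sets $X_j$ and $X_t$ of these atoms. Add four atoms $\beta,\gamma,\delta,\varepsilon$. Let $\Omega$ consist of all atoms except $\delta$ and $\varepsilon$. Put $Y_j=X_j\cup\{\beta\}$ and $B_j=X_j\cup\{\beta,\gamma\}$, and define
$$z_j=(X_j,Y_j),\qquad p_j^1=(X_j,B_j),\qquad p_j^2=(Y_j,B_j),\qquad b_j=(B_j,B_j),$$
$$s_j=(X_j\cup\{\delta\},X_j\cup\{\delta\}),\qquad r_j=(X_j\cup\{\varepsilon\},X_j\cup\{\varepsilon\}),$$
$$w_t=(X_t,\Omega),\qquad o=(\Omega,\Omega),\qquad H=\{(I,\Omega)\mid I\subseteq\Omega\}.$$
We identify $p^1_j$ and $p^2_j$ with the ports of gate $j$. Let
$$\Gamma_j=\{z_j,z_j^*,p_j^1,p_j^2,b_j\},\qquad G=H\cup\bigcup_j\big(\Gamma_j\cup\{s_j,r_j\}\big),\qquad e=(\emptyset,\emptyset).$$

The only proper inclusions between second components of worlds in $G$ are those in the chains $Y_j\subset B_j\subset\Omega$. By Proposition 1, a set $T\subseteq G$ is therefore a state exactly when the following hold.

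- **(S1)** If $u\in T$, then $u^*\in T$.
- **(S2)** If $z_j,b_j\in T$, then $p_j^1\in T$. If $z_j^*,b_j\in T$, then $p^2_j\in T$.
- **(S3)** If $o\in T$ and $(I,J)\in T\cap\Gamma_j$, then $(I,\Omega)\in T$.
- **(S4)** For normal programs only: the first components of the members of $T\cap H$ are closed under binary intersection.

In particular, $G$ is a state.

**The defeaters.** Put $E_j=\{b_i,z_i^*\mid i<j\}$, and define $\Delta$ by the following table.

| $v$ | $\Delta(v)$ |
|---|---|
| $b_j$, or a member of $H$ | $\emptyset$ |
| $z_j^*$ | $\{b_j\}$ |
| $z_j$ | $\{b_j,o\}\cup E_j$ |
| a port fed by the literal $t$ | $\{w_t\}$ |
| a port fed by gate $i$ | $\{z_i,b_i,o\}\cup E_i$ |
| $s_j$ | $\{z_j,p_j^1,p_j^2,o\}\cup E_j$ |
| $r_j$ | $\{z_j,b_j\}\cup E_j\cup\big(H\setminus(\{o\}\cup\{w_t : t\in F_j\})\big)$ |

The idea is that an order must put $b_j$ or a port below $z_j$. The world $s_j$ rules out $b_j$, and $r_j$ rules out forbidden values.

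**Lemma 25.** *The resulting function $c$ is a choice satisfying (P7.1).*

*Proof.* We verify the hypotheses of Lemma 24 for a state $T\subseteq G$.

The set $c(T)$ satisfies (S1), because $b_j$ and $o$ are never defeated and $\Delta(z_j^*)\subseteq\Delta(z_j)$. It satisfies (S2) vacuously, because $b_j$ defeats $z_j$ and $z_j^*$. It satisfies (S3) and (S4), because $T\cap H\subseteq c(T)$.

Call the worlds $b_i$, the worlds $z_i^*$ and the members of $H$ *simple*. If $v$ has a simple defeater in $T$, then it has a defeater in $c(T)$. Indeed, only the $z_i^*$ among the simple worlds can be defeated. In that case $b_i\in c(T)$, and every $\Delta(v)$ containing $z_i^*$ also contains $b_i$.

It remains to treat a defeater of $v$ in $T$ that is not simple and is itself defeated in $T$.

- Let $v$ be a port fed by gate $i$. The defeater is $z_i$. All members of $\Delta(z_i)$ are simple defeaters of $v$.
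- Let $v=r_j$. The defeater is $z_j$. All members of $\Delta(z_j)\setminus\{o\}$ are simple defeaters of $r_j$. If $o\in T$, then $T$ contains the simple defeater $(X_j,\Omega)$ by (S3).
- Let $v=s_j$. If the defeater is $z_j$, then either $T$ meets $\{o\}\cup E_j$ and we are done, or $b_j\in T$ and so $p^1_j\in T$. We may thus assume that $T$ contains a port of gate $j$. If this port is undefeated, we are done. If it is defeated by $u\in T$, then $u^*\in T\cap(\{o\}\cup E_j)$ is a simple defeater of $s_j$. ∎

**Lemma 26.** *If a strict partial order $<$ represents $c$, then there is a good selection.*

*Proof.* Suppose that $T$ and $T\setminus\{u\}$ are states containing $v$, and that $v$ is defeated in the first but not in the second. Then $u<v$. This observation gives the following comparisons.

- $z_j<s_j$ and $z_j<r_j$. Use $T=\{z_j,z_j^*,s_j\}$ and $T=\{z_j,z_j^*,r_j\}$.
- $z_i<p$, when the port $p$ of gate $j$ is fed by gate $i$. Use $T=\{z_i,z_i^*,p,b_j\}$.
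- $w_t<p$, when the port $p$ of gate $j$ is fed by $t$. Use $T=\{p,b_j,o,w_t\}\cup\{(I,\Omega)\mid I\subseteq B_j\}$, noting that $X_t\not\subseteq B_j$.

The world $z_j$ is defeated in $\Gamma_j$ but not in $\{z_j,z_j^*\}$. So one of $b_j,p_j^1,p_j^2$ is below $z_j$. It cannot be $b_j$, since that would give $b_j<s_j$, whereas $s_j$ is undefeated in $\{b_j,s_j\}$. Select a port $\sigma_j<z_j$ for each $j$.

By induction on $j$, if gate $j$ has value $t$, then $w_t<z_j$, and hence $w_t<r_j$. If $t\in F_j$, however, $r_j$ is undefeated in the state $\{w_t,o,r_j\}$. So the selection is good. ∎

**Lemma 27.** *If there is a good selection $\sigma$, then a strict partial order on $G$ represents $c$.*

*Proof.* Draw an edge $u\to v$ for each $u\in\Delta(v)$, and then make two kinds of replacement:

- replace each $b_j\to z_j$ by $\sigma_j\to z_j$;
- for $v=(I,J)\in\Gamma_j$, replace any edge $o\to v$ by $(I,\Omega)\to v$.

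List $H$ first, and then, for increasing $j$, the worlds $b_j,z_j^*,p_j^1,p_j^2,z_j,s_j,r_j$. All edges point forwards in this list, so their transitive closure $<$ is a strict partial order. No edges leave $s_j$ or $r_j$.

Let $T\subseteq G$ be a state, and let $v\in T$ be defeated in $T$. By (S1)–(S3), some edge into $v$ starts in $T$. So $\min(T,<)\subseteq c(T)$.

For the reverse inclusion, it suffices by (S1) to show that $u<v$ implies $u\in\Delta(v)$ or $u^*\in\Delta(v)$.

- If $v$ is $z_j^*$ or a port fed by a literal, the only world below $v$ is its defeater.
- If $v=z_j$, then $u=\sigma_j$ or $u\in H\cup\bigcup_{i<j}\Gamma_i$. So $u^*\in\{b_j,o\}\cup E_j=\Delta(z_j)$.
- If $v$ is a port fed by gate $i$, then $u\in\Delta(v)\cup H$ or $u<z_i$. Use $o\in\Delta(v)$, the inclusion $\Delta(z_i)\subseteq\Delta(v)$ and the previous case.
- If $v=s_j$, then $u\in\{z_j,p_j^1,p_j^2\}$ or $u^*\in\{o\}\cup E_j$.
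- If $v=r_j$, then $u\in\Delta(r_j)$ or $u<z_j$. Assume the latter. If $u\notin H$, then $u^*\in\{b_j\}\cup E_j\subseteq\Delta(r_j)$. So let $u\in H$. We have $u\ne o$, because the remaining edges from $o$ end at the worlds $s_i$. If $u=w_t$, a path from $u$ to $z_j$ alternates between selected ports and worlds $z_i$, following the way the gates are fed. Then $t$ is the value of gate $j$, so $t\notin F_j$. Thus $u\in\Delta(r_j)$. ∎

*Proof of Theorem 15.* Let $\oplus_\phi=\oplus_c$. The number of SE-interpretations is $3^{2k+4}$, which is polynomial in $|\phi|$. So the table of defeaters, the sets $C_x(U)$ and closures under the rules of Proposition 1 are all computable in polynomial time. Lemmas 23 and 25 complete the proof of claim 1. Lemmas 23 and 26 give claim 3.

For claim 2, take the order $<$ from Lemma 27. Let $\le_e$ have three layers: first $e$, then $G$ ordered by $<$, and then the remaining worlds, pairwise incomparable. For $x\neq e$, let $x$ be the least element of $\le_x$, with all other worlds pairwise incomparable.

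This is a faithful partial order assignment, and $\widehat m_x=C_x$ for every $x$. So it characterises $\oplus_\phi$. It is organised by the argument of Proposition 19: take $x'=z$ if $z\in{\uparrow}x$, and $x'=x$ otherwise. ∎
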